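# On the Hardness of Certifying Equilibria in Consensus-Based DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work proves worst-case limits on existence conditions for DC microgrids that feed ZIP loads and must attain exact current sharing and voltage balancing. Nahata and Ferrari-Trecate introduced a load index $\Delta$ which, read as an induced matrix norm, guarantees an equilibrium when $\Delta<1$. We show that the value 1 is a sharp computational threshold. For every $\eta\in(0,1)$, deciding existence when $\Delta\le1+\eta$ is complete for the existential theory of the reals on meshed networks, and weakly NP-hard on stars. Both results hold with unit ratings and references, even if every equilibrium lies within $\eta$ of the reference. For every $K\ge2$, it is also NP-hard to distinguish meshed networks that lose all equilibria once their constant power loads are scaled to $\Delta\ge1+\eta$ from those that keep one up to $\Delta=K$. This last result counts low-voltage equilibria. All results concern existence, not stability, and use nodes without a constant power load, which is unavoidable.

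## I. INTRODUCTION

An islanded DC microgrid (DCmG) supplies its loads from distributed generation units (DGUs) joined by power lines. Its secondary controllers usually have two tasks. They make the DGU currents proportional to the DGU ratings (current sharing), and they hold a weighted average of the voltages at its reference (voltage balancing). Consensus schemes for these and related tasks appear in [1]–[4]. With ZIP (constant impedance, current, and power) loads, the steady-state equations are nonlinear, and the two tasks may be incompatible.

Nahata and Ferrari-Trecate [1] reduced this compatibility question to a power-flow problem on a hyperplane. Adapting the fixed-point method of [5], they obtained the sufficient condition $\Delta<1$, which is retained in [2]. Experience with fixed voltage sources suggests that much more should be possible. In that setting, the condition of [5] was followed by an algorithm for deciding feasibility [6], and then by an exact characterization through a linear matrix inequality (LMI) [7].

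Existing lower bounds do not rule out similar progress here. AC feasibility is NP-hard on stars [8] and strongly NP-hard in general [9], but those proofs use phase angles and operating limits. The equations of [1] have neither. Deciding whether a cubic polynomial has a critical point is strongly NP-hard [10], but that reduction multiplies different variables freely, whereas a ZIP load depends only on its own voltage.

### A. Paper Contributions

We prove three lower bounds for the steady-state equations of [1]. These equations contain no controller parameter, so the bounds apply to every scheme that meets both objectives exactly.

First, unless P = NP, no polynomial-time sufficient condition is guaranteed to raise the certified load by a factor $1+\eta$, even on networks that can carry exponentially more (Theorem 1). Second, existence is weakly NP-hard on stars with $\Delta\le1+\eta$ whose equilibria all lie near the reference (Theorem 2). Third, on meshed networks with the same properties, existence is $\exists\mathbb R$-complete (Theorem 3). This settles the complexity of the problem and excludes an efficiently constructible exact LMI test unless $\exists\mathbb R=\forall\mathbb R$. We know of no earlier hardness result for these equations, and of no earlier $\exists\mathbb R$-completeness result for power-flow feasibility.

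The common mechanism is that voltage balancing destroys the sign pattern of the conductance matrix on which [5]–[7] rely. Several other ingredients are borrowed. Encoding a number problem on a star follows [8]. Theorem 3 starts from the Lagrangian encoding of [10]. It also uses repeated squaring to make Taylor remainders negligible, as in [11], and a saddle-point reduction in the style of [12]. The new work lies in realizing these operations in a reciprocal circuit, where each component loads the one driving it and unwanted solution branches cannot be discarded by imposing limits.

Section II recalls the model and the known condition. Section III proves the lower bounds, Section IV gives a small example, and Section V concludes.

### B. Preliminaries and notation

*Vectors and matrices:* We write $[x]$ for the diagonal matrix built from $x$, and $\mathbf 1$ for the all-ones vector. Inequalities, squares, and scalar functions act entrywise. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\infty$ is the maximum norm. For matrices, both denote the induced norms. The orthogonal projector onto a subspace $\mathcal W$ is $\Pi_{\mathcal W}$.

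*Complexity:* All input data are rational and written in binary. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to real solvability of polynomial equations and inequalities, and $\forall\mathbb R$ consists of their complements. One has $\mathrm{NP}\subseteq\exists\mathbb R$ [13]. We use the NP-hardness of 3-SAT and PARTITION [14], and two further facts.

- **(F1)** [15] It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $y_i=1$, $y_i+y_j=y_k$, and $y_iy_j=1$ has a solution with all variables in $[1/2,2]$.
- **(F2)** [16, Theorem 1] Let $f,q$ be integer polynomials in $d\ge2$ variables, of degree at most 4, with coefficients bounded in modulus by $H\ge2d+2$. If $\{f\ge0\}$ is compact and connected, and the minimum of $q$ on it is positive, then this minimum is at least $(2^{4-d/2}H4^d)^{-d8^d}$.

## II. DCmG MODEL AND THE KNOWN EXISTENCE CONDITION

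*DCmG model:* The lines form a connected graph on $N$ nodes with conductance Laplacian $\mathcal L_e$. Node $i$ has a DGU with rating $s_i>0$ and reference $V_{ref,i}>0$. Its load draws the current $Y_iV_i+\bar I_i+P_i/V_i$, where $Y_i>0$ and $\bar I_i,P_i\ge0$.

*Steady state:* Under current sharing, the DGU currents equal $\epsilon s$ for some $\epsilon\in\mathbb R$. Kirchhoff's law and voltage balancing then read

$$(\mathcal L_e+[Y])V+\bar I+[V]^{-1}P=\epsilon s,\qquad s^\top V=s^\top V_{ref}.\tag{1}$$

An *equilibrium* is a vector $V>0$ satisfying (1) for some $\epsilon$. By [1, Lemma 1] and its proof, these are the positive steady-state voltages of the closed loop studied there.

*Load index:* If $[V]^{-1}P$ is replaced by a given current vector $u$, then (1) has a unique solution $V=V^*-Zu$, because $\mathcal L_e+[Y]$ is positive definite. For $V^*>0$, set $P_{cri}=4[V^*]^{-1}Z[V^*]^{-1}$ and

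$$\Delta=\|P_{cri}[P]\|_\infty=4\max_i\sum_j\frac{|Z_{ij}|P_j}{V_i^*V_j^*}.\tag{2}$$

If $\Delta\le1$, the map $V\mapsto V^*-Z[V]^{-1}P$ sends the box $V^*/2\le V\le3V^*/2$ into itself. Brouwer's theorem then gives an equilibrium.

**Remark 1 (Choice of norm).** The index printed in [1] is the vector norm $\|P_{cri}P\|_\infty$. It can be smaller than (2), since $Z$ has entries of both signs, and [1, Theorem 1] fails for it. Take two nodes, a unit line conductance, $s=V_{ref}=\mathbf 1$, $Y=(2,2)$, $\bar I=0$, and $P=(3,3)$. Then $P_{cri}P=0$, so that theorem would make $V^*=\mathbf 1$ the only equilibrium. Yet $(1/2,3/2)$ is another. We therefore use (2). Our three theorems hold with either index.

**Remark 2 (Nodes without a P load).** If every $P_i$ is positive, the function
$$\tfrac12V^\top(\mathcal L_e+[Y])V+\bar I^\top V+\sum_iP_i\log V_i$$
tends to $-\infty$ at the boundary of the simplex $\{V>0:s^\top V=s^\top V_{ref}\}$. It has a maximizer there, which solves (1). Any hardness result for existence must therefore allow some $P_i$ to vanish.

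## III. LOWER BOUNDS FOR THE EXISTENCE PROBLEM

### A. Problem formulation

Given the data in (1), we ask whether an equilibrium exists. Fix a rational $\eta\in(0,1)$. Our hard instances belong to the following classes.

**Definition 1 (Uniform DCmG).** A DCmG is *uniform* if $s=V_{ref}=\mathbf 1$ and $V^*>0$.

**Definition 2 ($\eta$-critical DCmG).** A uniform DCmG is *$\eta$-critical* if $\Delta\le1+\eta$ and each of its equilibria, if any, satisfies
$$|V_i-1|\le\eta,\qquad P_i\le(1+\eta)Y_iV_i^2\qquad\text{for all }i.$$

The last inequality relaxes by a factor $1+\eta$ the load condition used for stability in [1, Theorem 2].

### B. Network synthesis

We first show that voltage balancing produces couplings of either sign.

**Lemma 1 (Realization of signed couplings).** Let $n\ge2$, and let $g>0$ be rational. Let $A\in\mathbb Q^{n\times n}$ be symmetric, with $|A_{ij}|\le g$ for $i\ne j$ and $A_{ii}>7ng$. Let $c,p\in\mathbb Q^n$ with $p\ge0$. One can construct in polynomial time a DCmG with $5n$ nodes, $s=V_{ref}=\mathbf 1$, and $P=(p,0)$, whose other data do not depend on $p$, such that:

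1. Its equilibria correspond, through $U=(V_1,\dots,V_n)$, to the solutions of
$$AU+[U]^{-1}p=c,\qquad U>0,\qquad\mathbf 1^\top U<5n.\tag{3}$$
All remaining voltages equal $(5n-\mathbf 1^\top U)/(4n)$. Moreover, $Y_i\ge A_{ii}-7ng$ for $i\le n$.
2. If $U^*=A^{-1}c>0$ and $\mathbf 1^\top U^*\le5n/2$, the DCmG is uniform and
$$\Delta=4\max_{i\le n}\sum_{j\le n}\frac{|(A^{-1})_{ij}|p_j}{U_i^*U_j^*}.\tag{4}$$
3. If $A_{ij}=g$ for all distinct $i,j<n$, the network is a star.

*Proof:* Let $\chi=(0,\dots,0,1)^\top\in\mathbb R^n$ and $I_0=\|c\|_\infty$. Join each node $k>n$ to node $n$ by a conductance $g$, and set $Y_k=(4n-1)g$ and $\bar I_k=I_0$. For $i,j\le n$, choose the line conductances and loads
$$\begin{aligned}
g_{ij}&=g(1+\chi_i+\chi_j)-A_{ij}\qquad(i\ne j),\\
Y_i&=(A\mathbf 1)_i-g(n+1+5n\chi_i),\\
\bar I_i&=I_0+5ng(1+\chi_i)-c_i.
\end{aligned}$$
Then $g_{ij}\ge0$, $g_{in}>0$, $\bar I_i\ge0$, and $Y_i\ge A_{ii}-7ng>0$. Lines of zero conductance are omitted, which gives Statement 3.

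Let the first $n$ nodes draw currents $u$ in place of their P loads. The equation at a node $k>n$ is $4ngV_k-gU_n+I_0=\epsilon$. These voltages are therefore equal, and balancing gives their stated value. Eliminating them and $\epsilon$ leaves
$$\big(\mathcal L'+[Y'+4ng\chi]+g(\mathbf 1\mathbf 1^\top+\chi\mathbf 1^\top+\mathbf 1\chi^\top)\big)U+u=c,$$
where $\mathcal L'$ is the Laplacian of the $g_{ij}$ and $Y'=(Y_1,\dots,Y_n)$. This matrix has the same off-diagonal entries and row sums as $A$, so it equals $A$. Statement 1 follows.

For $i,j\le n<k$, we obtain $Z_{ij}=(A^{-1})_{ij}$ and $Z_{kj}=-\sum_{i\le n}Z_{ij}/(4n)$. The contribution of row $k$ to (2) is thus at most $\mathbf 1^\top U^*/(5n-\mathbf 1^\top U^*)\le1$ times the right side of (4). This proves Statement 2. ∎

### C. Hardness of enlarging the certified load

Scaling $P$ to $tP$ scales the index to $t\Delta$, so Section II certifies all $t\le1/\Delta$.

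**Theorem 1 (No guaranteed improvement).** Let $K\ge2$ be an integer. Among uniform DCmGs, it is NP-hard to distinguish the following cases:

1. The loads $tP$ admit an equilibrium whenever $0\le t\Delta\le K$.
2. The loads $tP$ admit no equilibrium whenever $t\Delta\ge1+\eta$.

The reduction is also polynomial in the bit sizes of $K$ and $\eta$, and the number of nodes does not depend on them.

*Proof:* Take a formula in conjunctive normal form with at most three literals per clause, on distinct variables. Add a fresh variable and a clause consisting of its negation. Let $n$ be the total number of variables and clauses. For a Boolean assignment $a$, the numbers of true literals in the clauses form a vector $\ell(a)=Ca+d$. Here $C$ is the signed incidence matrix and $d$ counts negative literals. Note that $\min_j\ell_j(\mathbf 1)=0$.

Set
$$\gamma=\frac1{2K},\qquad h=\frac{\eta\gamma}{1000n},\qquad p_0=\frac{h^2\gamma^2}4,\qquad e=10nh^2\le10^{-5}\eta\gamma.$$
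Apply Lemma 1 with $g=h$, $p=p_0\mathbf 1$, and
$$A=I-h\begin{bmatrix}0&C^\top\\C&0\end{bmatrix},\qquad c=\begin{bmatrix}\mathbf 1\\h(d+\gamma\mathbf 1)\end{bmatrix}.$$
For $U=(y,z)$ and load scale $t$, the equations are
$$y_i+tp_0/y_i=\beta_i:=1+h(C^\top z)_i,\tag{5a}$$
$$z_j+tp_0/z_j=h(\ell_j(y)+\gamma).\tag{5b}$$

We use three observations.

- If $\|y\|_\infty\le2$, the right side of (5b) has modulus at most $10h$.
- If $\|z\|_\infty\le10h$, then $|\beta_i-1|\le e$.
- If $|\beta_i-1|\le e$ and $0<tp_0\le25h^2$, then (5a) has two positive roots. The smaller is at most $2tp_0/\beta_i\le3e$, so they lie within $4e$ of 0 and 1, respectively.

*The index.* Since $\|A-I\|_\infty\le hn$, we have $\|A^{-1}-I\|_\infty\le2hn$ and $\|U^*\|_\infty\le2$. At $t=0$, the observations give $|y_i^*-1|\le e$ and $|z_j^*/h-\ell_j(\mathbf 1)-\gamma|\le3e$. Hence $\mu=\min_iU_i^*$ satisfies $|\mu/(h\gamma)-1|\le\eta/1000$, and the DCmG is uniform. By (4), $\Delta$ lies between $(1-2hn)4p_0/\mu^2$ and $(1+2hn)4p_0/\mu^2$, as does the index of Remark 1. Thus $|\Delta-1|\le\eta/100$.

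*Satisfiable formulas.* Let $a$ satisfy the formula, and let $0<t\Delta\le K$. Then $tp_0\le h^2/4$. Given $z$ with $0\le z_j\le10h$, take for $y_i$ the root of (5a) near $a_i$. Since $12e\le\gamma$, we get $1\le\ell_j(y)+\gamma\le4$. The larger root $z_j'$ of (5b) is therefore real and lies in $[h/2,4h]$. The map $z\mapsto z'$ is continuous, so it has a fixed point by Brouwer's theorem. This point satisfies (3). At $t=0$, the vector $V^*$ is an equilibrium.

*Unsatisfiable formulas.* Suppose that an equilibrium exists for some $t>0$. From $AU\le c$ we get $\max_iU_i\le1+hn\max_iU_i$, so $\|U\|_\infty\le2$. Equation (5b) gives $z_j\le10h$ and $2\sqrt{tp_0}\le10h$. Hence each entry of $y$ is within $4e$ of the corresponding entry of a Boolean assignment. For a clause violated by that assignment, (5b) yields
$$h\gamma\sqrt t=2\sqrt{tp_0}\le h(\gamma+12e).$$
Thus $\sqrt t\le1+\eta/1000$, and $t\Delta<1+\eta$. ∎

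**Remark 3 (Scope of Theorem 1).** A sufficient condition that accepted the load $(1+\eta)P/\Delta$ throughout Case 1 would decide 3-SAT, even for $K=2^N$ and $\eta=2^{-N}$. Better conditions can still succeed on particular networks. For fixed $K$ and $\eta$, all numerators and denominators are polynomially bounded, so the hardness is strong.

### D. Hardness near the reference voltage

The preceding networks have some very low voltages. We now work with voltages $1+hx_i$ close to the reference, and define
$$\phi(x)=\frac{x^2}{1+hx},\qquad\Phi(x)=\int_0^x\phi\qquad(1+hx>0).$$

**Lemma 2 (Normal form).** Let $n\ge2$, let $J\in\mathbb Q^{n\times n}$ be symmetric and nonzero, and let $p,b\in\mathbb Q^n$ with $p\ge\mathbf 1$. Put $B=\max\{1,\|J\|_\infty,\|b\|_\infty\}$ and $h=\eta/(100nB)$. One can construct in polynomial time an $\eta$-critical DCmG that has an equilibrium if and only if
$$[p]\phi(x)+Jx=b,\qquad\mathbf 1+hx>0\tag{6}$$
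is solvable. Every solution satisfies $\|hx\|_\infty\le1/50$. If $J_{ij}=\max_{k,l}|J_{kl}|$ for all distinct $i,j<n$, the network is a star.

*Proof:* Put $e=hB\le\eta/200$. Apply Lemma 1 with
$$A=[p]+hJ,\qquad c=A\mathbf 1+p+h^2b,\qquad g=h\max_{k,l}|J_{kl}|\le e.$$
Its hypotheses hold, and $Y_i\ge p_i-8ne\ge(1-0.08\eta)p_i$ for $i\le n$. For $U=\mathbf 1+hx$,
$$AU+[U]^{-1}p-c=h^2\big([p]\phi(x)+Jx-b\big).$$

Let $x$ solve (6), and put $\mu=\|hx\|_\infty$. The equation at an index attaining $\mu$ gives $\mu^2/(1+\mu)\le e^2+e\mu$. This excludes $\mu\ge1$ and then yields $\mu\le3e\le\eta/50$. So the last inequality in (3) is automatic, and all voltages are within $\eta/50$ of 1. The bound on $Y_i$ now gives $P_i\le(1+\eta)Y_iV_i^2$.

Finally, $Q=A^{-1}[p]=(I+h[p]^{-1}J)^{-1}$ satisfies $\|Q-I\|_\infty\le2e$. Each entry of $U^*=\mathbf 1+Q(\mathbf 1+h^2[p]^{-1}b)$ is therefore within $3e$ of 2. By Lemma 1, the DCmG is uniform and $\Delta\le4(1+2e)/(2-3e)^2\le1+\eta$. ∎

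**Theorem 2 (Star networks).** Deciding whether an $\eta$-critical DCmG with a star topology has an equilibrium is (weakly) NP-hard.

*Proof:* PARTITION asks whether positive integers $a_1,\dots,a_k$ admit signs with $\sum_i\pm a_i=0$. Apply Lemma 2 with $n=k+2$, $p=\mathbf 1$, and
$$J=vv^\top,\qquad v=(1,\dots,1,-1)^\top,\qquad b=\big((4ka_1)^2,\dots,(4ka_k)^2,1,1\big)^\top.$$
The network is a star. With $\tau=v^\top x$, system (6) becomes
$$\phi(x_i)=(4ka_i)^2-\tau\ \ (i\le k),\qquad\phi(x_{k+1})=1-\tau,\qquad\phi(x_{k+2})=1+\tau.$$
The last two equations force $|\tau|\le1$.

For $q\ge0$, the roots of $\phi(x)=q$ are $hq/2\pm\sqrt{q+h^2q^2/4}$. They are continuous in $q$, satisfy $1+hx>0$, and lie within $hq$ of $\pm\sqrt q$. For $|\tau|\le1$, each right side above has $hq\le1/(50n)$. Also, $\sqrt{(4ka_i)^2-\tau}$ is within $1/(4k)$ of $4ka_i$. For any choice of roots, $v^\top x$ is therefore within $1/3$ of
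$$4k\sum_i\pm a_i\pm\sqrt{1-\tau}\pm\sqrt{1+\tau},$$
with the corresponding signs.

If $v^\top x=\tau$, then $4k|\sum_i\pm a_i|\le1+2+1/3<4$, so the signs give a partition. Conversely, given a partition, choose the roots so that $v^\top x-\tau$ is within $1/3$ of $\sqrt{1-\tau}-\sqrt{1+\tau}-\tau$. Then $v^\top x-\tau$ is continuous in $\tau$ and changes sign on $[-1,1]$. Any zero solves (6). ∎

### E. Exact complexity of the existence problem

We start from a convenient $\exists\mathbb R$-hard problem.

**Lemma 3 (Squares in a subspace).** Given rational bases of subspaces $\mathcal U,\mathcal W\subseteq\mathbb R^r$ with $\mathbf 1\in\mathcal W$, it is $\exists\mathbb R$-hard to decide whether
$$\Pi_{\mathcal W}(\xi^2-\mathbf 1)=0\quad\text{for some }\xi\in\mathcal U.\tag{7}$$
The reduction also provides a polynomially bounded integer $m_0\ge1$ such that, if (7) fails, $\|\Pi_{\mathcal W}(\xi^2-\mathbf 1)\|\ge2^{-2^{m_0}}$ on $\mathcal U$.

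*Proof:* Start from (F1). Express each range constraint as $(y_i-1/2)(2-y_i)=\tilde y_i^2$ with a new variable $\tilde y_i$. Homogenize all equations to degree two with a variable $y_0$. If $y_0=0$, the range equations force all variables to vanish. So the original system is solvable if and only if the resulting quadratic forms $q_j(y)$ have a nonzero common zero, where $y$ now collects all variables.

Let $\xi=\Lambda y\in\mathbb R^r$ list a zero, all coordinates of $y$, and all sums of two coordinates. The map $\Lambda$ is injective, and $q_j(y)=\psi_j^\top\xi^2$ for suitable rational vectors $\psi_j$. Adjust the coefficient of the zero entry so that $\psi_j^\top\mathbf 1=0$. Let $\mathcal U$ be the range of $\Lambda$, and let $\mathcal W$ be spanned by $\mathbf 1$ and the $\psi_j$. Then (7) says that $\|\Lambda y\|^2=r$ and all $q_j(y)$ vanish. This proves hardness.

If $\|\xi\|^2>2r$, the component of $\xi^2-\mathbf 1$ along $\mathbf 1$ has norm greater than 1. On the ellipsoid $\|\Lambda y\|^2\le2r$, apply (F2) to $\|\Pi_{\mathcal W}((\Lambda y)^2-\mathbf 1)\|^2$ after clearing denominators. ∎

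The gap in Lemma 3 is doubly exponentially small. Signals on that scale cannot be written into the network data, so the circuit must generate them.

We take $h\le1/200$, as in Lemma 2, and consider only arguments with $|hx|\le1/50$. Direct calculation gives
$$x^2/2\le\phi(x)\le2x^2,\qquad|\phi'(x)|\le3|x|,\tag{8}$$
and, for $|x|\le1$,
$$\begin{aligned}
|\phi(x)-x^2|&\le|x|^3,&|\phi'(x)-2x|&\le x^2,\\
|\phi(x)+\phi(-x)-2x^2|&\le x^4,&|\Phi(x)+\Phi(-x)|&\le x^4.
\end{aligned}\tag{9}$$

A *chain* has $m\ge3$ pairs of node variables $w_k\pm u_k$. Put
$$S_k=\tfrac12\big(\phi(w_k+u_k)+\phi(w_k-u_k)\big),\qquad T_k=\tfrac12\big(\phi(w_k+u_k)-\phi(w_k-u_k)\big).$$
For a seed $a$, a coupling $\theta$, and a loading signal $\tau$, the chain equations are
$$\begin{gathered}
u_1=a-\theta T_1,\qquad u_{k+1}=S_k\quad(k<m),\\
w_k=\theta T_{k+1}\quad(k<m-1),\qquad w_{m-1}=\theta(T_m-\tau),\qquad w_m=S_m.
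\end{gathered}\tag{10}$$
The output is $u_m$. With $p_k=\theta^{k-m}$, these are the stationarity conditions in $(u,w)$ of
$$\begin{aligned}
&\sum_{k=1}^mp_k\big(\Phi(w_k+u_k)+\Phi(w_k-u_k)\big)-2\sum_{k=1}^{m-1}p_kw_ku_{k+1}\\
&\qquad-w_m^2+p_0(u_1-a)^2-2u_m\tau.
\end{aligned}\tag{11}$$

**Lemma 4 (Reciprocal squaring chain).** Let $0<a,\theta\le10^{-3}$ and $M=2^{m-1}$.

1. Every solution of (10) has $u_m\ge(a/4)^M$. If it satisfies $\theta^2\tau^2\le u_m/16$, then also $u_m\le(8a)^M$.
2. For $|\tau|<1$, there is a solution depending smoothly on $\tau$ whose output $D(\tau)$ satisfies
$$|D'|\le17\theta\sqrt D,\qquad|D'|\le\theta|\tau|+D^{3/4}.$$

*Proof:* By (8), $w_k^2+u_k^2\le2S_k$. The equation $w_m=S_m$ gives $w_m^2+u_m^2\le4$. Downward induction then gives $w_k^2+u_k^2\le4$ for all $k$, so $|T_k|\le9|u_k|$ by the mean value theorem. It follows that $a/2\le u_1\le2a$. Iterating $u_{k+1}\ge u_k^2/2$ proves the lower bound.

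For $k<m-1$, we have $w_k^2\le162\theta^2u_{k+1}$. Under the hypothesis on $\tau$, we also have $w_{m-1}^2\le324\theta^2u_m+u_m/8$. Thus $w_k^2\le u_{k+1}/4$ for all $k<m$. From $u_{k+1}\le2(u_k^2+w_k^2)$ we obtain $u_{k+1}\le4u_k^2$, which proves the upper bound.

For Statement 2, the partial derivatives of $S_k$ and $T_k$ are bounded in modulus by $3\max\{|w_k|,|u_k|\}$. The right sides of (10) map the box $|u_k|,|w_k|\le1/100$ into its interior, with Lipschitz constant at most $1/2$ in the maximum norm. The fixed point is therefore smooth in $\tau$, with $|u_k'|,|w_k'|\le2\theta$. Differentiating $u_{k+1}=S_k$ gives
$$|u_{k+1}'|\le12\theta\sqrt{2u_{k+1}}\le17\theta\sqrt{u_{k+1}},$$
which includes the first estimate.

By (9), $|\partial S_{m-1}/\partial w_{m-1}|\le2|w_{m-1}|+2D$. Since $u_{m-1}\le\sqrt{2D}$,
$$|D'|\le4\theta(|w_{m-1}|+D)+51\theta(2D)^{3/4}.$$
The second estimate follows from $|w_{m-1}|\le\theta(9D+|\tau|)$ and $D\le1$. ∎

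**Theorem 3 ($\exists\mathbb R$-completeness).** Deciding whether a DCmG of arbitrary topology has an equilibrium is $\exists\mathbb R$-complete. It remains $\exists\mathbb R$-hard for $\eta$-critical DCmGs.

*Proof:* Multiplying the $i$th current balance in (1) by $V_i$ shows membership. For hardness, take an instance from Lemma 3.

*Step 1: Construction.* Split vectors in $\mathbb R^{4r}$ into four blocks of length $r$, and define
$$\mathcal K=\{(\alpha+\xi,\ \alpha-\xi,\ \omega\mathbf 1+\alpha,\ \omega\mathbf 1-\alpha):\xi\in\mathcal U,\ \alpha\in\mathcal W,\ \omega\in\mathbb R\}.$$
Put $\Pi=\Pi_{\mathcal K^\perp}$, $f_1=(\mathbf 1,\mathbf 1,0,0)$, and $f_2=(0,0,\mathbf 1,\mathbf 1)$. Introduce core variables $x\in\mathbb R^{4r}$ and two chains of length $m$, with
$$\theta=10^{-3}r^{-2},\qquad a_1=2^{-100},\qquad a_2=2^{-120},\qquad\tau_j=f_j^\top x/2.$$
Writing $\delta_j$ for the output of chain $j$, impose
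$$\phi(x)+\Pi x=\delta_1f_1+\delta_2f_2.\tag{12}$$
The first two blocks will encode (7) at scale $\sqrt{\delta_1}$, with multiplier $\alpha$. The last two will confine $\alpha$ and allow a residual of order $\delta_2$.

Equation (12) and the two copies of (10) are the stationarity conditions of $\sum_i\Phi(x_i)+\|\Pi x\|^2/2$ plus the two copies of (11). In the $4r+4m$ node variables, they therefore have the form (6), with $p\ge\mathbf 1$ and $J$ symmetric. The data $p,J,b$ do not depend on $h$, and are computable in time polynomial in $m$ and the input size. By Lemma 2, it suffices to show that this system is solvable exactly when (7) holds.

Below, $O(q)$ denotes a quantity of norm at most $c_0r^{c_0}q$, where $c_0$ is an absolute constant. Set
$$m=m_0+r+m_1,\qquad\lambda=2^{-2^{m-1}}.$$
The absolute constant $m_1$ is chosen so that each of the finitely many terms $O(\lambda)$ below is smaller than $10^{-6}$. The bounds of Lemma 4 become
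$$\lambda^{102}\le\delta_1\le\lambda^{97},\qquad\lambda^{122}\le\delta_2\le\lambda^{117},\tag{13}$$
where each upper bound requires $\theta^2\tau_j^2\le\delta_j/16$.

*Step 2: A solution implies (7).* Taking the inner product of (12) with $f_2\in\mathcal K$ gives $f_2^\top\phi(x)=2r\delta_2$. By (8), the last two blocks of $x$ have total squared norm at most $4r\delta_2$. Hence $\tau_2^2\le2r^2\delta_2$, and (13) gives $\delta_2\le\lambda^{15}\delta_1$.

The vector $(\mathbf 1,\mathbf 1,3\cdot\mathbf 1,\mathbf 1)$ also lies in $\mathcal K$. Using it in the same way gives $\|x\|^2\le4r\delta_1+8r\delta_2\le12r\delta_1$. Hence $\tau_1^2\le6r^2\delta_1$ and $\delta_1\le\lambda^{97}$.

Put $\rho=\sqrt{\delta_1}$. By (12), $\Pi x=O(\rho^2)$. Represent $x-\Pi x\in\mathcal K$ by parameters $(\xi,\alpha,\omega)$. Its last two blocks show that $\alpha,\omega=O(\lambda^7\rho)$. Consequently,
$$x=(\xi,-\xi,0,0)+O(\lambda^7\rho),\qquad\phi(x)=(\xi^2,\xi^2,0,0)+O(\lambda^7\rho^2).$$
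For each unit vector $\psi\in\mathcal W$, take the inner product of (12) with $(\psi,\psi,\psi,-\psi)\in\mathcal K$. This yields
$$\|\Pi_{\mathcal W}((\xi/\rho)^2-\mathbf 1)\|=O(\lambda^7)<\lambda\le2^{-2^{m_0}}.$$
By Lemma 3, (7) holds.

*Step 3: Eliminating the chains.* For the converse, let $\hat\xi$ satisfy (7), and let $D_1,D_2$ be the output functions from Lemma 4. It suffices to find a critical point, with $\|x\|_\infty\le1$ and $|\tau_j|<1$, of
$$E(x)=\sum_i\Phi(x_i)+\tfrac12\|\Pi x\|^2-2\sum_{j=1}^2\int_0^{f_j^\top x/2}D_j(\tau)\,d\tau.$$

Now put $\rho=\sqrt{D_1(0)}$ and $\sigma_0=\sqrt{D_2(0)}$. Each $\sqrt{D_j}$ is $9\theta$-Lipschitz. By (8) and the intermediate value theorem, some $\sigma\in[\sigma_0/2,2\sigma_0]$ satisfies $\phi(\sigma)=D_2(r\sigma)$. Applying (13) at zero loading gives $\lambda^{51}\le\rho\le\lambda^{48}$ and $\lambda^{62}\le\sigma\le\lambda^{58}$. Thus
$$\sigma\le\rho\le\lambda,\qquad\rho^4\le\lambda^6\sigma^3,\qquad\rho^2\le\rho^{3/2}\le\lambda^2\sigma.\tag{14}$$

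Define $X(\xi)=(\xi,-\xi,\sigma\mathbf 1,\sigma\mathbf 1)$ and
$$\Xi=\{\xi\in\mathcal U:\|\Pi_{\mathcal W}(\xi^2-\rho^2\mathbf 1)\|\le\sigma^2/100\}.\tag{15}$$
This set contains $\rho\hat\xi$. Since $\mathbf 1\in\mathcal W$, its points satisfy $\|\xi\|^2\le2r\rho^2$, so it is compact.

Let $\mathcal H$ be the orthogonal complement of $\{(\xi,-\xi,0,0):\xi\in\mathcal U\}$. Each $\nu\in\mathcal H$ decomposes orthogonally as
$$\nu=y+z,\qquad y=(\alpha,\alpha,\omega\mathbf 1+\alpha,\omega\mathbf 1-\alpha)\in\mathcal K,\qquad z\in\mathcal K^\perp.$$
Equip $\mathcal H$ with the norm given by $\|\nu\|_\sigma^2=\sigma\|y\|^2+\|z\|^2\ge\sigma\|\nu\|^2$. Let $\mathcal B$ be its closed ball of radius $R=\sigma^{3/2}/10$. We will minimize $E(X(\xi)+\nu)$ over $\nu\in\mathcal B$ and then maximize over $\xi\in\Xi$.

*Step 4: Convexity along $\mathcal H$.* Let $x\in X(\xi)+\mathcal B$ with $\xi\in\Xi$. Then $\|x-X(\xi)\|\le\sigma/10$, $x=O(\rho)$, $|\tau_j|\le2r\sigma$, and $D_j(\tau_j)=O(\rho^2)$. The Hessian is
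$$\nabla^2E(x)=[\phi'(x)]+\Pi-\tfrac12\sum_jD_j'(\tau_j)f_jf_j^\top.$$
By (9) and (14), its first term differs from $2[X(\xi)]$ by at most $\sigma/5+O(\rho^2)\le\sigma/4$ in norm. By Lemma 4, its last term has norm at most $2\theta r^2\sigma+O(\rho^{3/2})\le\sigma/100$.

For a direction $\nu=y+z\in\mathcal H$, the contributions of $\xi$ and $-\xi$ cancel in
$$2y^\top[X(\xi)]y=4\sigma(r\omega^2+\|\alpha\|^2).$$
Since $\|y\|^2=2r\omega^2+4\|\alpha\|^2$, this lies between $\sigma\|y\|^2$ and $2\sigma\|y\|^2$. The terms of $2\nu^\top[X(\xi)]\nu$ involving $z$ are $O(\rho/\sqrt\sigma)\|\nu\|_\sigma^2=O(\lambda)\|\nu\|_\sigma^2$. Also, $\nu^\top\Pi\nu=\|z\|^2$. Therefore
$$\tfrac12\|\nu\|_\sigma^2\le\nu^\top\nabla^2E(x)\nu\le3\|\nu\|_\sigma^2\qquad(\nu\in\mathcal H).\tag{16}$$

*Step 5: The critical point.* The choices of $\rho$ and $\sigma$ give
$$\nabla E(X(\xi))=(\phi(\xi)-\rho^2\mathbf 1,\ \phi(-\xi)-\rho^2\mathbf 1,\ 0,\ 0).$$
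By (9), its inner product with $y+z$ is $2\alpha^\top(\xi^2-\rho^2\mathbf 1)+O(\rho^4)\|y\|+O(\rho^2)\|z\|$. Its norm as a functional on $(\mathcal H,\|\cdot\|_\sigma)$ is thus
$$\Gamma(\xi)=\sigma^{-1/2}\|\Pi_{\mathcal W}(\xi^2-\rho^2\mathbf 1)\|+O(\rho^2).$$
By (14), $\Gamma\le R/5$ on $\Xi$, and $\Gamma\ge R/20$ wherever equality holds in (15). Moreover, $\Gamma(\rho\hat\xi)=O(\rho^2)$.

By (16), the function $\nu\mapsto E(X(\xi)+\nu)$ is strictly convex on $\mathcal B$. On the boundary of $\mathcal B$, it exceeds its value at zero by at least $R^2/4-\Gamma R>0$. It therefore has a unique minimizer $\nu(\xi)$, which is interior. The minimum $G(\xi)$ is continuous in $\xi$, and Taylor's formula with (16) gives
$$-\Gamma(\xi)^2\le G(\xi)-E(X(\xi))\le-\Gamma(\xi)^2/6.$$

Put $E_0=E(X(0))$. By (9), $E(X(\xi))=E_0+O(\rho^4)$ on $\Xi$. Hence $G(\rho\hat\xi)=E_0+O(\rho^4)$, whereas
$$G(\xi)\le E_0+O(\rho^4)-R^2/2400$$
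wherever equality holds in (15). Since $\rho^4\le100\lambda^6R^2$, the maximum of $G$ on $\Xi$ is attained at a point $\bar\xi$ that is interior relative to $\mathcal U$.

Set $\bar x=X(\bar\xi)+\nu(\bar\xi)$. The gradient $\nabla E(\bar x)$ is orthogonal to $\mathcal H$, because $\nu(\bar\xi)$ is an interior minimizer. By (16) and the implicit function theorem, $\nu(\cdot)$ is smooth near $\bar\xi$. Differentiating $G$ there shows that $\nabla E(\bar x)$ is also orthogonal to every $(\xi,-\xi,0,0)$ with $\xi\in\mathcal U$. Thus $\nabla E(\bar x)=0$. ∎

**Remark 4 (Certificates and LMIs).** Unless $\mathrm{NP}=\exists\mathbb R$, existence of an equilibrium cannot always be proved by a certificate of polynomial length that is checkable in polynomial time. Furthermore, LMI feasibility lies in $\exists\mathbb R\cap\forall\mathbb R$ [13, Section 1.2]. An exact LMI test constructible in polynomial time, analogous to that of [7], would therefore imply $\exists\mathbb R=\forall\mathbb R$. This holds even if the test is correct only for $\eta$-critical networks.

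## IV. A THREE-NODE EXAMPLE

Consider the path 1–3–2 with unit line conductances, $s=V_{ref}=Y=\mathbf 1$, $\bar I=0$, and $P_3=0$. Eliminating $V_3=3-V_1-V_2$ and $\epsilon$ from (1) gives
$$7V_1+5V_2+P_1/V_1=12,\qquad5V_1+7V_2+P_2/V_2=12.$$
The off-diagonal coefficients are positive, which is impossible with fixed voltage sources. Here $V^*=\mathbf 1$, and both cases of Theorem 1 occur.

*One P load:* For $P=(t,0,0)$, we have $\Delta=7t/6$, and the equations reduce to $V_1(1-V_1)=7t/24$. An equilibrium exists exactly when $\Delta\le1$.

*Two P loads:* For $P=(t,t,0)$, we have $\Delta=2t$. The voltages $V_1=V_2=(1+\sqrt{1-t/3})/2$ give an equilibrium for all $\Delta\le6$.

## V. CONCLUSIONS

Under exact current sharing and voltage balancing, an equilibrium always exists for $\Delta\le1$, while deciding existence for $\Delta\le1+\eta$ is $\exists\mathbb R$-complete. Unless P = NP, no efficient test can guarantee a fixed-factor increase of the certified load, even on networks where the bound is exponentially conservative. These are worst-case statements, and we do not claim that the constructed equilibria are stable under the controller of [1]. Whether $\exists\mathbb R$-hardness persists on planar or bounded-degree networks remains open.

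## REFERENCES

[1] P. Nahata and G. Ferrari-Trecate, "On existence of equilibria, voltage balancing, and current sharing in consensus-based DC microgrids," *European Control Conference*, 2020. arXiv:2005.00068.

[2] P. Nahata, M. S. Turan, and G. Ferrari-Trecate, "Consensus-based current sharing and voltage balancing in DC microgrids with exponential loads," arXiv:2007.10134.

[3] M. Tucci, L. Meng, J. M. Guerrero, and G. Ferrari-Trecate, "A consensus-based secondary control layer for stable current sharing and voltage balancing in DC microgrids," arXiv:1603.03624.

[4] C. De Persis, E. Weitenberg, and F. Dörfler, "A power consensus algorithm for DC microgrids," arXiv:1611.04192.

[5] J. W. Simpson-Porco, F. Dörfler, and F. Bullo, "Voltage collapse in complex power grids," *Nature Communications*, vol. 7, 2016.

[6] A. S. Matveev, J. E. Machado, R. Ortega, J. Schiffer, and A. Pyrkin, "On the existence and long-term stability of voltage equilibria in power systems with constant power loads," arXiv:1809.08127.

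[7] M. Jeeninga, C. De Persis, and A. van der Schaft, "DC power grids with constant-power loads—Part I: A full characterization of power flow feasibility, long-term voltage stability and their correspondence," arXiv:2010.01076.

[8] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Transactions on Power Systems*, vol. 31, 2016.

[9] D. Bienstock and A. Verma, "Strong NP-hardness of AC power flows feasibility," *Operations Research Letters*, vol. 47, 2019.

[10] A. A. Ahmadi and J. Zhang, "Complexity aspects of local minima and related notions," arXiv:2008.06148.

[11] T. Miltzow and R. F. Schmiermann, "On classifying continuous constraint satisfaction problems," *IEEE Symposium on Foundations of Computer Science*, 2021.

[12] H. Amann, "Saddle points and multiple solutions of differential equations," *Mathematische Zeitschrift*, vol. 169, 1979.

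[13] M. Schaefer, J. Cardinal, and T. Miltzow, "The existential theory of the reals as a complexity class: A compendium," arXiv:2407.18006.

[14] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[15] M. Abrahamsen, A. Adamaszek, and T. Miltzow, "The art gallery problem is $\exists\mathbb R$-complete," *Journal of the ACM*, vol. 69, 2022.

[16] G. Jeronimo, D. Perrucci, and E. Tsigaridas, "On the minimum of a polynomial function on a basic closed semialgebraic set and applications," *SIAM Journal on Optimization*, vol. 23, 2013. arXiv:1112.0544.
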